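# Multi-Agent Cancellation of Off-Policy Bias with Tight Bounds on Agents and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how far cooperation can reduce the off-policy bias of multi-agent policy evaluation. In the scheme of Cassano, Yuan and Sayed, agents with different behavior policies combine their statistics with scalar weights, so the network learns under a weighted sum of steady-state distributions. We ask when this sum can match the distribution of the target policy in every environment with mixing time $T$, given that the nearest admissible behavior policy is at Bhattacharyya angle $\ell$ from the target. With signed weights that do not depend on the environment, the mismatch decays exponentially in the number of agents, and we identify the best possible rate. For any fixed accuracy, $\exp(\pi\ell\sqrt{T/2})$ agents are necessary and sufficient, up to a factor polynomial in $T$. Choosing the weights from the agents' statistics does not help. The size of the weights is doubly exponential, with the same exponent, and so is the number of independent transitions needed by the best estimator of any kind. For a deterministic target and $\varepsilon$-greedy exploration we give bounds with explicit constants, and we show that nonnegative weights gain nothing over a single agent.

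## I. Introduction

With linear function approximation, the solution of a policy evaluation problem depends on how the states are weighted. Under the steady-state distribution of the target policy, the projected Bellman equation is well posed and its error is controlled [4]. Under another distribution the equation can be singular, even if every state has positive weight [5].

Cassano, Yuan and Sayed [1] consider $K$ agents that follow behavior policies $\phi_1,\dots,\phi_K$ and evaluate a common target. Their algorithm, Fast Diffusion for Policy Evaluation (FDPE), converges linearly to the minimizer of a pooled cost. This cost weights the states by $\sum_k\tau_kd^{\phi_k}$, where $d^{\phi_k}$ is the steady-state distribution of agent $k$. The coefficients $\tau_k\ge0$ are left to the designer, with the suggestion to favor agents that behave more like the target.

This work finds the limit of what that design freedom can achieve. Suppose that no agent may follow the target, for instance because each must keep exploring. How many agents, and how much data, does the network need to reproduce the on-policy solution?

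### A. Related Work

Weighted sums of steady-state distributions also appear in distributed gradient temporal-difference learning [2] and federated Q-learning [3], where they improve coverage. For a single off-policy distribution, Amortila, Jiang and Szepesvári [6] characterize an error that survives unlimited data, and Foster et al. [7] prove sample bounds that grow with the state space. These results do not say what several behavior policies can recover together.

A different remedy reweights each sample by the importance ratios of the preceding actions [9]. Hu and Wager [10] obtain the minimax rate when such trajectories are available. Their sample size is singly exponential in the mixing time. The statistics of [1] do not use the preceding actions, and our lower bounds concern that situation. They do not apply to the methods of [9], [10].

Expansions of the steady-state distribution in the policy [11], [12] are valid for small perturbations. Extrapolation with signed weights is used in staggered experiments [13] and in quantum error mitigation [14], and we borrow that idea. If all episodes had length at most $T$, the response to the policy would be a polynomial, as in [13], and $T+1$ agents would suffice. We show that a mixing time of $T$ leads to a very different answer.

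Several of our tools are classical. The link between geometric tails and analytic functions is due to Nacu and Peres [15]. Extrapolation with Blaschke products comes from optimal recovery [16], and the exponential loss of digits along a strip is described by Trefethen [17]. The complex neighborhood of the sphere that we use is a Grauert tube [18]. Hiding states by a birthday argument follows [8].

### B. Contribution

The main result, Theorem 3, concerns the least number of agents $K^\star$, the least weight norm $W^\star$ and the least number of transitions $N^\star$ that achieve a fixed accuracy. It states that

$$\log K^\star,\quad \log\log W^\star,\quad \log\log N^\star\quad\text{all equal}\quad \pi\ell\sqrt{T/2}+O(\log T).$$

The upper bounds come from an explicit design that needs neither realizability nor a bound on the number of states. The lower bounds hold even if the agents surround the target on all sides. Theorem 4 gives the exact optimal decay of the mismatch per agent for each fixed $T$. Theorem 5 gives explicit constants for $\varepsilon$-greedy agents. To our knowledge, none of these quantities had been determined before.

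### C. Notation and Paper Outline

The target policy is denoted by $p$, so that $\pi$ keeps its numerical meaning. There are $n\ge2$ actions, and $\Delta$ is the set of distributions over them. State distributions are row vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. Squares, square roots and moduli of vectors are entrywise. The Bhattacharyya angle

$$\angle(p,\phi)=\arccos\sum_a\sqrt{p(a)\phi(a)}$$

is the angle between $\sqrt p$ and $\sqrt\phi$, so it is a metric on $\Delta$. For a vector $m$ of nonnegative integers, $|m|=\sum_am_a$, $z^m=\prod_az_a^{m_a}$, and $\binom{|m|}{m}$ is the multinomial coefficient.

Section II states the design problem. Section III derives the signed weights, Section IV proves the matching lower bounds, and Section V treats $\varepsilon$-greedy agents.

## II. Problem Setting

### A. Markov Decision Processes and Mixing

We consider Markov decision processes (MDPs) whose state space is a finite subset of $\mathbb N$.

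**Assumption 1.** For some $\beta\in(0,1)$, the transition kernel satisfies $\|\mathcal P(\cdot|s,a)-\mathcal P(\cdot|s',a')\|_1\le2\beta$ for all state-action pairs.

We call $T=1/(1-\beta)$ the mixing time and write $\mathcal M_T$ for this class of MDPs. It contains every MDP that restarts with probability $1-\beta$ at each step. Every policy $\phi$ then has a unique steady-state distribution $d^\phi$, which is continuous in $\phi$ (see Appendix B). We define $h>0$ by

$$\cosh 2h=1/\beta,\qquad\text{so that}\quad 1/h=\sqrt{2T}+O(T^{-1/2})\quad\text{as }T\to\infty.\tag{1}$$

### B. The Pooled Cost Function

Let $P$ and $r$ be the transition matrix and expected reward vector of the target. Let $X$ be the feature matrix, with rows $x_s^{\mathsf T}$. For a discount $\gamma<1$, a trace parameter $\lambda\in[0,1]$ and a horizon $H$, put

$$\Gamma_2=\sum_{j=0}^{H-1}(\gamma\lambda P)^j,\qquad \Gamma=\gamma(1-\lambda)P\Gamma_2+(\gamma\lambda P)^H.$$

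The rows of $\Gamma$ sum to a number $\rho_1\le\gamma$. For a vector $D$ of state weights, define

$$A(D)=X^{\mathsf T}\mathrm{diag}(D)(I-\Gamma)X,\quad b(D)=X^{\mathsf T}\mathrm{diag}(D)\Gamma_2r,\quad C(D)=X^{\mathsf T}\mathrm{diag}(D)X.$$

In [1], agent $k$ estimates the values $(A_k,b_k,C_k)$ of these quantities at $d^{\phi_k}$. With unlimited data and no regularizer, the network minimizes

$$\|A(D)\theta-b(D)\|^2_{C(D)^{-1}},\qquad D=\sum_k\tau_kd^{\phi_k}.$$

The minimizer is $\theta(D)=A(D)^{-1}b(D)$, and $\theta^p=\theta(d^p)$ is the on-policy solution. We call $\|D-d^p\|_1$ the *mismatch*. It controls the off-policy bias regardless of the signs of the weights.

**Lemma 1.** Let $\|x_s\|\le1$, $\|r\|_\infty\le1$ and $\mu=(1-\rho_1)\lambda_{\min}(C(d^p))>0$. If the mismatch is $\delta\le\mu/4$, then $C(D)$ is positive definite, $A(D)$ is invertible, and

$$\|\theta(D)-\theta^p\|\le\frac{2\delta}{\mu}\Big(2\|\theta^p\|+\frac1{1-\gamma\lambda}\Big).$$

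*Proof.* See Appendix A. ∎

### C. Design Problem

**Assumption 2.** The target uses the same distribution $p\in\Delta$ in every state. A behavior policy is admissible if $\phi(\cdot|s)\in\Phi$ for all $s\in\mathbb N$. The set $\Phi\subset\Delta$ is compact and convex, has nonempty interior in $\Delta$, and does not contain $p$.

Every deterministic target has this form once the actions in each state are relabeled. We define

$$\ell=\min_{\phi\in\Phi}\angle(p,\phi),\qquad \Lambda=\pi\ell\sqrt{T/2}.$$

A *design* consists of finitely many admissible policies $\phi_k$ and real weights $\tau_k$. Its *error* is the supremum of its mismatch over $\mathcal M_T$. The trivial choice $\tau=0$ has error one. Let $\mathcal E_K$ be the infimum of the error over designs with $K$ agents.

For $\delta\in(0,1)$ we study three quantities.

- $K^\star$ is the least number of agents in a design with error at most $\delta$.
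- $W^\star$ is the infimum of $\|\tau\|_1$ over such designs, with any number of agents.
- $N^\star$ is the least number of independent transitions $(s,a,r,s')$ from which some estimator finds the average reward of $p$ to within $\delta$, with probability at least $3/4$, in every MDP of $\mathcal M_T$ with random rewards in $[-1,1]$. Each transition is drawn in steady state under an admissible policy chosen in advance, and the policy may differ from one transition to the next.

The average reward equals $(1-\gamma)\theta^p$ when the only feature is constant. Thus $N^\star$ concerns the simplest instance of the evaluation problem.

**Remark 1.** For lower bounds we may assume that the behavior policies do not depend on the state. Indeed, the sequence $s\mapsto(\phi_k(\cdot|s))_{k\le K}$ has a cluster point in $\Phi^K$. Any finite MDP can be relabeled with states at which the policies are arbitrarily close to that point, and $d^\phi$ is continuous in $\phi$.

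## III. Pooling with Signed Weights

### A. Complex Policies

A *complex policy* of norm at most $R$ assigns to each state a vector $z(\cdot|s)\in\mathbb C^n$ with $\sum_az(a|s)=1$ and $\|z(\cdot|s)\|_1\le R$. No agent executes such a policy. It is only a tool for the analysis.

**Lemma 2.** Let $1\le R<1/\beta$. For every MDP in $\mathcal M_T$, the map $\phi\mapsto d^\phi$ extends to complex policies of norm at most $R$. The extension is holomorphic along any holomorphic family of such policies, and

$$\|d^z\|_1\le\frac{1-\beta}{1-\beta R}.$$

*Proof.* See Appendix B. ∎

### B. Derivation of the Weights

Assumption 2 is not needed in this subsection. Let $p$ and $\phi$ be any two policies, with angle $\ell_s\le\bar\ell$ at state $s$, where $\bar\ell>0$. Write

$$\sqrt{\phi(\cdot|s)}=\cos\ell_s\,\sqrt{p(\cdot|s)}+\sin\ell_s\,e_s,$$

with $e_s$ a real unit vector orthogonal to $\sqrt{p(\cdot|s)}$. The curve

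$$\phi^\alpha(\cdot|s)=\Big(\cos(\alpha\ell_s/\bar\ell)\sqrt{p(\cdot|s)}+\sin(\alpha\ell_s/\bar\ell)\,e_s\Big)^2\tag{2}$$

joins $p$ at $\alpha=0$ to $\phi$ at $\alpha=\bar\ell$. For complex $\alpha$ we have

$$|\cos\alpha|^2+|\sin\alpha|^2=\cosh(2\,\mathrm{Im}\,\alpha).\tag{3}$$

Hence $\phi^\alpha$ is a complex policy of norm at most $\cosh(2\,\mathrm{Im}\,\alpha)$, and its steady-state distribution is holomorphic in the strip $|\mathrm{Im}\,\alpha|<h$. We extrapolate along this strip with the following classical formula [16].

**Lemma 3.** For distinct $u_1,\dots,u_K\in(0,1)$, let

$$\tau_k=(1-u_k^2)\prod_{j\ne k}\frac{u_j(1-u_ju_k)}{u_j-u_k}.\tag{4}$$

Every bounded holomorphic vector-valued function $F$ on the unit disc satisfies

$$\Big\|F(0)-\sum_k\tau_kF(u_k)\Big\|_1\le\sup\|F\|_1\prod_ku_k.$$

*Proof.* See Appendix C. ∎

> **Algorithm 1: Signed pooling at node $k$**
>
> **Given:** $\xi\in(0,1)$ and distinct $\alpha_1,\dots,\alpha_K\in(0,\bar\ell\,]$.
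>
> 1. Collect data with the behavior policy $\phi^{\alpha_k}$.
> 2. Set $u_j=\tanh\dfrac{\pi\alpha_j}{4(1-\xi)h}$ for all $j$, and compute $\tau_k$ from (4).
> 3. Contribute the local statistics to the pooled cost with weight $\tau_k$.

**Theorem 1.** In every MDP of $\mathcal M_T$, the mismatch of Algorithm 1 is at most

$$\frac1\xi\tanh^K\frac{\pi\bar\ell}{4(1-\xi)h}.\tag{5}$$

If the $\alpha_k$ are at least $\nu$ apart, then $|\tau_k|\le(1+4h/(\pi\nu))^{K-1}$.

*Proof.* On the strip $|\mathrm{Im}\,\alpha|<(1-\xi)h$, the policy $\phi^\alpha$ has norm at most $R=\cosh(2(1-\xi)h)$. Convexity gives $R\le\xi+(1-\xi)/\beta$, so $1-\beta R\ge\xi(1-\beta)$. By Lemma 2, $\|d^{\phi^\alpha}\|_1\le1/\xi$ on the strip.

The map $\alpha\mapsto\tanh(\pi\alpha/(4(1-\xi)h))$ sends the strip conformally onto the unit disc and fixes zero. Lemma 3 therefore gives (5). The bound on the weights follows from (4) and

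$$\frac{1-u_ju_k}{|u_j-u_k|}=\coth\frac{\pi|\alpha_j-\alpha_k|}{4(1-\xi)h}\le1+\frac{4h}{\pi\nu}.\qquad∎$$

## IV. Lower Bounds

Algorithm 1 uses only the fact that $d^z$ is holomorphic. We now show that MDPs have essentially no further structure that a design could exploit.

### A. Realizing Holomorphic Functions

The *counter MDP* records how often each action has been taken since the last restart. Its states are the vectors $m$ of $n$ nonnegative integers. With probability $\beta$, action $a$ increases $m_a$ by one. Otherwise the state returns to zero. For $\phi\in\Delta$,

$$d^\phi(m)=(1-\beta)\beta^{|m|}\binom{|m|}{m}\phi^m.\tag{6}$$

The *response* of a bounded function $g$ of the state is $f(\phi)=d^\phi g$. We also define the convex domain

$$\Omega_R=\Big\{z\in\mathbb C^n:\ \sum_az_a=1,\ \|z\|_1<R\Big\}.$$

**Lemma 4.** Let $R>1/\beta$, and let $F$ be holomorphic on $\Omega_R$ with $|F|\le1$. On $\Delta$, the function $\mathrm{Re}\,F$ is the response of a real $g$ on the counter MDP with

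$$\sup|g|\le c\,T(\beta R-1)^{-2n}.$$

The constant $c$ depends only on $n$ and on an upper bound for $R$.

*Proof.* See Appendix D. ∎

The counter MDP is infinite. The next lemma returns to $\mathcal M_T$.

**Lemma 5.** Let $f$ be the response of a real $g$ on the counter MDP with $\sup|g|<1$, and let $\phi_1,\dots,\phi_K\in\Delta$. Then $f$ can be approximated uniformly on $\Delta$, with equality at every $\phi_k$, by responses of functions bounded by one on MDPs in $\mathcal M_T$.

*Proof.* See Appendix E. ∎

### B. The Hard Instance

**Theorem 2.** There are constants $c_0$ and $T_0$, depending only on $n$, with the following property. Let $T\ge T_0$, $p\in\Delta$ and $\ell\in(0,\pi/2]$. Let $\phi_1,\dots,\phi_K\in\Delta$ be at angle at least $\ell$ from $p$, where $K\ge0$, and let $L\ge0$ satisfy

$$K+L\le T^{-c_0}e^{\Lambda}.$$

Then some MDP in $\mathcal M_T$ has a function $g$ with $|g|\le1$ whose response satisfies

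$$f(p)\ge1-\frac2{\log T},\qquad f(\phi_k)=0\ \text{ for all }k,\qquad |f(\phi)|\le e^{-L}\ \text{ if }\angle(p,\phi)\ge\ell.\tag{7}$$

*Proof.* All constants depend only on $n$, and $T$ is large. Set

$$h'=(1+T^{-1/2})h,\qquad R=\cosh2h'.$$

Convexity of $\cosh$ gives $\beta R-1\ge T^{-1/2}(1-\beta)=T^{-3/2}$. For $z\in\Omega_R$, let $q_z=|z|/\|z\|_1\in\Delta$. We first need a function with positive real part that grows quickly away from $p$.

**Lemma 6.** There are a constant $c_1$ and a holomorphic function $G$ on $\Omega_R$, real on $\Delta$, such that $\mathrm{Re}\,G>0$ and

$$G(\phi)\ge G_0:=e^\Lambda/c_1\quad\text{for }\phi\in\Delta\text{ with }\angle(p,\phi)\ge\ell,$$

$$|G(z)|\le c_1\exp\big(c_1\sqrt T\,\angle(p,q_z)\big)\quad\text{for }z\in\Omega_R.$$

*Proof.* See Appendix F. ∎

Define

$$U(z)=e^{-LG(z)/G_0}\prod_{k=1}^K\frac{G(\phi_k)-G(z)}{G(\phi_k)+G(z)}.$$

Each factor has modulus at most one. The function $U$ vanishes at every $\phi_k$, and $|U(\phi)|\le e^{-L}$ when $\angle(p,\phi)\ge\ell$. Summing the distances of the factors from one gives

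$$|1-U(z)|\le(L+2K)|G(z)|/G_0.\tag{8}$$

Applying Lemma 4 directly to $U$ would shrink the response by a power of $T$. To avoid this loss, we multiply $U$ by the acceptance probability of a test for $p$.

**Lemma 7.** Let $t=\lceil T/\log T\rceil$. There is a polynomial $Q$, formed by a subset of the terms of $(\sum_az_a)^t$, such that $Q(p)\ge1-1/t$ and $|QG|\le T^{c_2}$ on $\Omega_R$, for a constant $c_2$.

*Proof.* See Appendix G. ∎

For each $j\ge t$, define $g_0$ on the states with $|m|=j$ by

$$Q(z)\Big(\sum_az_a\Big)^{j-t}=\sum_{|m|=j}g_0(m)\binom jmz^m,$$

and set $g_0=0$ on the other states. Then $0\le g_0\le1$, and by (6) the response of $g_0$ is $\beta^tQ$.

By (8) and Lemma 7, $|Q(1-U)|\le2c_1T^{c_2-c_0}$ on $\Omega_R$. If $c_0$ is large enough, Lemma 4 realizes $Q(1-U)$ by a function $g_1$ with $|g_1|\le1/T$. Therefore

$$g=\frac{g_0-\beta^tg_1}{1+2/T}$$

has $\sup|g|<1$ and response $f=\beta^tQU/(1+2/T)$.

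This response vanishes at every $\phi_k$. Since $0\le Q\le1$ on $\Delta$, it satisfies $|f(\phi)|\le e^{-L}/(1+2/T)$ when $\angle(p,\phi)\ge\ell$. At the target,

$$f(p)\ge\frac{\beta^tQ(p)-1/T}{1+2/T}\ge1-\frac tT-\frac1t-\frac3T>1-\frac2{\log T}.$$

Both inequalities in (7) hold with a margin, so Lemma 5 completes the proof. ∎

**Remark 2.** Theorem 2 also covers weights chosen from the agents' statistics. Take the single feature $x_s=1$ and the reward $r=\pm c\,\Gamma_2^{-1}g$, with $c=(1-\gamma\lambda)/2$. This reward is bounded by one, because $\Gamma_2^{-1}=(I-\gamma\lambda P)(I-(\gamma\lambda P)^H)^{-1}$. For both signs,

$$(A_k,b_k,C_k)=(1-\rho_1,\,0,\,1)\ \text{ for all }k,\qquad\text{while}\quad\theta^p=\pm\frac{c\,f(p)}{1-\rho_1}.$$

For one of the signs, any function of the exact local statistics is therefore no more accurate than the output zero. The same holds for a deterministic procedure that chooses feature-based behavior policies one after another. We run it on the answers $(1-\rho_1,0,1)$ and apply Theorem 2 to the policies it selects.

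### C. Optimal Resources

**Theorem 3.** Fix $p$ and $\Phi$ satisfying Assumption 2, and fix $\delta\in(0,1)$. As $T\to\infty$, each of $\log K^\star$, $\log\log W^\star$ and $\log\log N^\star$ equals

$$\pi\ell\sqrt{T/2}+O(\log T).$$

*Proof.* We use Remark 1 in all three lower bounds.

*Lower bound on $K^\star$.* If $K\le T^{-c_0}e^\Lambda$, apply Theorem 2 with $L=0$. The mismatch is at least $|f(p)-\sum_k\tau_kf(\phi_k)|=f(p)$, which exceeds $\delta$ for large $T$.

*Lower bound on $W^\star$.* Apply Theorem 2 with $K=0$ and $L=T^{-c_0}e^\Lambda$. Every design has mismatch at least $f(p)-\|\tau\|_1e^{-L}$. Hence $\log W^\star\ge L-O(1)$.

*Lower bound on $N^\star$.* Use the same MDP, with rewards in $\{-1,1\}$ whose mean at state $s$ is $g(s)$ under one hypothesis and $-g(s)$ under the other. The average rewards of the target are $\pm f(p)$. A successful estimator distinguishes the hypotheses, so the two laws of its $N$ samples must be at total variation distance at least $1/2$.

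Replace each state by $J$ copies, with a uniformly random copy entered at every step. Assign the state labels by a uniformly random permutation. Assumption 1 is preserved. Except with probability $2N^2/J$, the $2N$ sampled states are distinct, and their labels are then uniform and independent of the actions and rewards.

Without the labels, a sample consists of an action drawn from some $\phi\in\Phi$ and an independent sign with mean $\pm f(\phi)$. The total variation distance is thus at most $Ne^{-L}+4N^2/J$. Letting $J\to\infty$ gives $N^\star\ge e^L/2$.

*Upper bounds.* Let $\phi^*\in\Phi$ attain $\ell$, let $\phi^\circ$ be an interior point of $\Phi$ with positive entries, and put

$$\phi=(1-1/T)\phi^*+\phi^\circ/T.$$

Then $\bar\ell=\angle(p,\phi)=\ell+O(T^{-1/2})$. By convexity, $\Phi$ contains a ball of radius of order $1/T$ around $\phi$ in the hyperplane of $\Delta$. The curve (2) has speed at most two in $\|\cdot\|_1$. Hence there is a constant $c>0$ such that all $\phi^\alpha$ with $\alpha\in[\bar\ell-c/T,\bar\ell\,]$ are admissible and have entries at least $c/T$.

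Run Algorithm 1 with equally spaced points in this interval and $\xi=T^{-1/2}$. By (1) and the inequality $\tanh y\le\exp(-2e^{-2y})$, the bound (5) is at most

$$\sqrt T\exp\big(-2Ke^{-\Lambda-O(1)}\big).$$

This is at most $\delta/2$ for some $K=O(e^\Lambda\log T)$. Theorem 1 also gives $\log\|\tau\|_1=O(K\log(KT))$. These two estimates bound $K^\star$ and $W^\star$.

Finally, let each agent average $r\,p(a)/\phi_k(a)$ over $N_0$ samples, and combine the averages with the weights $\tau_k$. The bias is at most $\delta/2$ and the variance is at most $\|\tau\|_1^2T^2/(c^2N_0)$. By Chebyshev's inequality, $N^\star=O(K\|\tau\|_1^2T^2)$. ∎

Theorem 3 fixes the accuracy and lets $T$ grow. In the opposite regime the optimal rate can be identified exactly. For $\phi\in\Phi$, define the Carathéodory distance

$$\varrho(\phi)=\sup\big\{|F(p)|:\ F\text{ holomorphic on }\Omega_{1/\beta},\ |F|<1,\ F(\phi)=0\big\}.$$

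The supremum is attained, and $\varrho$ is continuous with values in $(0,1)$. Since $\Omega_{1/\beta}$ is bounded and convex, Lempert's theorem [20] gives a second description. It states that $\varrho(\phi)$ is the infimum of the $u\in(0,1)$ for which some holomorphic map $\psi$ from the unit disc to $\Omega_{1/\beta}$ has $\psi(0)=p$ and $\psi(u)=\phi$.

**Theorem 4.** For every $T>1$,

$$\lim_{K\to\infty}\mathcal E_K^{1/K}=\varrho^\star:=\min_{\phi\in\Phi}\varrho(\phi).$$

*Proof.* For the upper bound, Lempert's theorem and continuity give a map $\psi$ with $\psi(0)=p$ and $\psi(u)$ in the relative interior of $\Phi$, where $u$ is arbitrarily close to $\varrho^\star$. By convexity, we may replace $\psi(\zeta)$ by $(\psi(\zeta)+\overline{\psi(\bar\zeta)})/2$, which is real on the real axis. An arbitrarily small rescaling of $\zeta$ makes the image relatively compact in $\Omega_{1/\beta}$.

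Choose $K$ distinct nodes just below $u$, so that their images lie in $\Phi$. Lemmas 2 and 3 give $\mathcal E_K\le c\,u^K$, with $c$ independent of $K$.

For the lower bound, fix a small $\xi>0$ and put $R=(1/\beta-\xi)/(1-\xi)>1/\beta$. Given $\phi_1,\dots,\phi_K\in\Phi$, let $F_k$ attain $\varrho(\phi_k)$, and set

$$F(z)=\prod_kF_k\big((1-\xi)z+\xi\phi_k\big).$$

This function is holomorphic and bounded by one on $\Omega_R$, and it vanishes at every $\phi_k$. By Cauchy's estimates, the $F_k$ have a common Lipschitz constant on $\Delta$. Hence $|F(p)|\ge(\varrho^\star-c'\xi)^K$, with $c'$ independent of $K$ and $\xi$.

Multiply $F$ by a phase so that $F(p)>0$. Lemmas 4 and 5 and Remark 1 give $\mathcal E_K\ge c_\xi(\varrho^\star-c'\xi)^K$, with $c_\xi>0$ independent of $K$. Let $K\to\infty$ and then $\xi\to0$. ∎

## V. Example: $\varepsilon$-Greedy Agents

Let the target always take action $a^\star$. Fix $\varepsilon\in(0,1)$ and a distribution $q$ over the other actions, and let $\Phi=\{\phi\in\Delta:\phi\ge\varepsilon q\}$. Then $\ell=\arcsin\sqrt\varepsilon$. Put

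$$\Lambda_0=\pi\sqrt{\varepsilon(T-1)/2}.$$

**Theorem 5.** The following statements hold for all $T>1$, $K\ge1$ and $\xi\in(0,1)$.

(a) With nonnegative weights that sum to one, the least error is $2\beta\varepsilon/(1-\beta+\beta\varepsilon)$, whatever the value of $K$.

(b) With signed weights,

$$\frac18\tanh^{2K}\frac{\Lambda_0}2\ \le\ \mathcal E_K\ \le\ \frac1\xi\tanh^{2K}\frac{\pi\ell}{4(1-\xi)h}.$$

(c) Every design has error at least $\big(e^{-1}-\|\tau\|_1e^{-\cosh\Lambda_0}\big)/8$.

*Proof.* *Part (a).* Consider two states, 1 and 2. Taking $a^\star$ in state 1 leads to state 1. Every other state-action pair leads to state 2 with probability $\beta$ and to state 1 otherwise. Then $d^p(2)=0$, while $d^\phi(2)\ge\beta\varepsilon/(1-\beta+\beta\varepsilon)$ for every admissible $\phi$. This proves the lower bound.

For the single policy $(1-\varepsilon)p+\varepsilon q$, stationarity and Assumption 1 show that the mismatch $\delta$ satisfies $\delta\le(1-\varepsilon)\beta\delta+2\varepsilon\beta$. Solving for $\delta$ gives the matching upper bound.

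*Upper bound in (b).* Here $\phi^\alpha=\cos^2\!\alpha\;p+\sin^2\!\alpha\;q$ is even in $\alpha$. The function on the disc in the proof of Theorem 1 is therefore a holomorphic function of $u^2$. Apply Lemma 3 at the nodes $u_k^2$ and let all $\alpha_k$ decrease to $\ell$.

*Lower bounds in (b) and (c).* Put $\sigma=1/\beta-1$ and $v=1-\phi(a^\star)$. Consider the ellipse $|\zeta|+|1-\zeta|=1/\beta$. For $\zeta$ on this curve, let

$$\omega_0=\frac{|1-\zeta|}{1-\zeta},\qquad\omega_1=\frac{|\zeta|}{\zeta}.$$

By (6), the function $m\mapsto\omega_0^{m_{a^\star}}\omega_1^{|m|-m_{a^\star}}$, which has modulus one, has response

$$\frac{1-\beta}{1-\beta(\omega_0(1-v)+\omega_1v)}=\frac{\sigma}{(\omega_1-\omega_0)(\zeta-v)}.$$

Let $U$ be holomorphic near the filled ellipse and bounded by one on it. By Cauchy's formula, $\sigma^2U(v)/(v+\sigma)^2$ is the response of a function $g$ with

$$|g|\le\frac\sigma\pi\oint\frac{|d\zeta|}{|\zeta+\sigma|^2}.$$

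On the curve, $|\zeta|-\mathrm{Re}\,\zeta\le\sigma$ and $|\zeta|\ge\sigma/2$. The first inequality implies $\mathrm{Re}\,\zeta\ge-\sigma/2$, and hence $|\zeta+\sigma|\ge|\zeta|$. By convexity, the part of the curve with $|\zeta|\le y$ has length at most $2\pi y$. Therefore

$$|g|\le\frac\sigma\pi\int_{\sigma/2}^\infty\frac{2}{y^3}\,2\pi y\,dy=8.$$

The entire function $G(v)=\cosh\big(\pi\sqrt{v/(2\sigma)}\big)$ has nonnegative real part on the filled ellipse, since there $(\mathrm{Im}\sqrt v)^2=(|v|-\mathrm{Re}\,v)/2\le\sigma/2$. Moreover, $G(0)=1$ and $G(v)\ge\cosh\Lambda_0$ for $v\ge\varepsilon$.

For (b), take $U=\prod_k(G(v_k)-G)/(G(v_k)+G)$ with $v_k=1-\phi_k(a^\star)$. It vanishes at every agent, and $U(0)\ge\tanh^{2K}(\Lambda_0/2)$. For (c), take $U=e^{-G}$. In both cases, apply Lemma 5 and Remark 1 to $\mathrm{Re}\,g/c$ and let $c$ decrease to 8. ∎

To illustrate, take $T=101$.

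- If $\varepsilon=0.001$, nonnegative weights leave an error of $0.18$ with any number of agents. Five agents with distinct exploration rates in $[0.001,0.002]$ reach $0.011$, using the signed weights of part (b) with $\xi=0.1$.
- If $\varepsilon=0.1$, an error of $0.04$ requires more than $300$ agents and $\|\tau\|_1>10^{242}$.

Signed pooling thus needs few agents when $\varepsilon T$ is small. When $\varepsilon T$ is large, no practical choice of weights removes the worst-case bias, and the agents need information that the pooled cost discards, such as their preceding actions.

## Appendix A: Proof of Lemma 1

Summing over states gives

$$\|C(D)-C(d^p)\|\le\delta,\qquad\|A(D)-A(d^p)\|\le2\delta,\qquad\|b(D)-b(d^p)\|\le\frac{\delta}{1-\gamma\lambda}.$$

The first bound shows that $C(D)$ is positive definite. By Jensen's inequality, $P$ is nonexpansive in $L^2(d^p)$, so $\Gamma$ has norm at most $\rho_1$ in that space. Thus $\theta^{\mathsf T}A(d^p)\theta\ge\mu\|\theta\|^2$, and $\|A(D)^{-1}\|\le2/\mu$. The claim follows from

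$$A(D)\big(\theta(D)-\theta^p\big)=b(D)-b(d^p)-\big(A(D)-A(d^p)\big)\theta^p.$$

## Appendix B: Proof of Lemma 2

We first show that every complex row vector $y$ indexed by state-action pairs satisfies

$$\|y\mathcal P\|_1\le\beta\|y\|_1+(1-\beta)\Big|\sum y\Big|.\tag{9}$$

Suppose that $y$ is real. Changing its sign if necessary, its positive and negative parts have masses $y_+\ge y_-$. Then $y$ is $y_-$ times a difference of two distributions, plus a nonnegative vector of mass $y_+-y_-$. Assumption 1 gives $\|y\mathcal P\|_1\le2\beta y_-+y_+-y_-$, which is (9). For complex $y$, apply the real case to $\mathrm{Re}(e^{i\vartheta}y)$ and average over $\vartheta$.

Now start from a fixed distribution $d_0$ and iterate

$$d_{j+1}=\sum_{s,a}d_j(s)z(a|s)\mathcal P(\cdot|s,a).$$

Each $d_j$ sums to one and is a polynomial in $z$. By (9),

$$\|d_{j+1}\|_1\le\beta R\|d_j\|_1+1-\beta,\qquad\|d_{j+1}-d_j\|_1\le\beta R\|d_j-d_{j-1}\|_1.$$

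The iterates therefore converge uniformly in $z$ to a limit $d^z$ with the stated bound. Uniform convergence gives continuity and holomorphy. For an ordinary policy, the limit is its unique steady-state distribution.

## Appendix C: Proof of Lemma 3

Let $B(u)=\prod_k(u-u_k)/(1-u_ku)$. The weights (4) equal $-B(0)/(u_kB'(u_k))$. On a circle of radius less than one, centered at zero and enclosing all nodes, the residue theorem gives

$$\frac1{2\pi i}\oint\frac{B(0)F(u)}{uB(u)}\,du=F(0)-\sum_k\tau_kF(u_k).$$

As the radius tends to one, $|B|\to1$ uniformly on the circle. Since $|B(0)|=\prod_ku_k$, the bound follows.

## Appendix D: Proof of Lemma 4

We use the Ohsawa–Takegoshi theorem [19]. It states that a square-integrable holomorphic function on a hyperplane section of a bounded pseudoconvex domain in $\mathbb C^n$ extends holomorphically to the domain. The $L^2$ norm increases by at most a factor that depends only on $n$ and a bound on the diameter.

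The ball $\{\|z\|_1<R\}$ is convex and hence pseudoconvex. So $F$ extends to it with $L^2$ norm bounded by a constant. Let $R_1=(R+1/\beta)/2$. The mean value inequality on polydiscs of radius $(R-R_1)/n$ gives

$$|F(z)|\le S:=c(\beta R-1)^{-n}\qquad\text{for }\|z\|_1\le R_1.$$

The Taylor series $F(z)=\sum_mF_mz^m$ converges absolutely in the ball. Define

$$g(m)=\frac{\mathrm{Re}\,F_m}{(1-\beta)\beta^{|m|}\binom{|m|}{m}}.$$

By (6), the response of $g$ is $\mathrm{Re}\,F$.

Let $j=|m|\ge1$. Cauchy's estimate on the torus $|z_a|=R_1m_a/j$ gives $|F_m|R_1^j(m/j)^m\le S$. The method of types [21] gives $\binom jm(m/j)^m\ge(j+1)^{-n}$. Hence

$$|g(m)|\le TS\,(j+1)^n(\beta R_1)^{-j},$$

and this also holds for $j=0$. Since $\beta R_1=1+(\beta R-1)/2$, the supremum over $j$ of the last two factors is at most a constant times $(\beta R-1)^{-n}$.

## Appendix E: Proof of Lemma 5

Truncate the counter MDP by forcing a restart when $|m|=J$. Every transition puts mass at least $1-\beta$ on zero, so the result belongs to $\mathcal M_T$. Its steady-state distribution is (6), restricted to $|m|\le J$ and divided by $1-\beta^{J+1}$. The response $f_J$ of $g$ therefore converges to $f$ uniformly on $\Delta$.

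We may assume that the $\phi_k$ are distinct. Choose homogeneous polynomials $Q_k$ of a common degree $j$, with $Q_k(\phi_l)=1$ if $k=l$ and zero otherwise. For $J\ge j$, each $Q_k$ is the response of a function supported on $|m|=j$ and bounded independently of $J$.

Add these functions to $g$ with coefficients $f(\phi_k)-f_J(\phi_k)$. The new response equals $f$ at every $\phi_k$. The correction tends to zero uniformly as $J\to\infty$, so the corrected function is eventually bounded by one.

## Appendix F: Proof of Lemma 6

Let $\sigma=R-1$. By (1), $\sigma=O(1/T)$ and $1/h'=\sqrt{2T}+O(1)$. For $z\in\Omega_R$ we have $\sum_a(|z_a|-\mathrm{Re}\,z_a)<\sigma$. Hence the vector with entries $\tilde z_a=(z_a+\sigma)/(1+n\sigma)$ satisfies

$$\sum_a\tilde z_a=1,\qquad\|\tilde z\|_1<R,\qquad\mathrm{Re}\,\tilde z_a>\frac{q_z(a)}{1+n\sigma}\ge0.$$

The principal square root $w(z)=\sqrt{\tilde z}$ is therefore holomorphic. Since $\mathrm{Re}\,w_a\ge\sqrt{\mathrm{Re}\,\tilde z_a}$,

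$$\|w(z)-\sqrt{q_z}\|^2\le R+1-\frac2{\sqrt{1+n\sigma}}\le(n+1)\sigma.\tag{10}$$

Let $\bar w=w(p)$, a unit vector with positive entries. The number $\bar w^{\mathsf T}w(z)$ has positive real part. It thus equals $\cos\alpha$ for some $\alpha$ with $|\mathrm{Re}\,\alpha|<\pi/2$, which is unique up to sign. Define

$$G(z)=\cosh\frac{\pi\alpha}{2h'}.$$

This is an even holomorphic function of $\alpha$, so it is holomorphic in $\cos\alpha$ and hence in $z$.

*Positive real part.* Write $w=\cos\alpha\,\bar w+w^\perp$, with $\bar w^{\mathsf T}w^\perp=0$. From $\sum_aw_a^2=1$ we get $\sin^2\alpha=\sum_a(w_a^\perp)^2$. By (3),

$$\cosh(2\,\mathrm{Im}\,\alpha)\le|\cos\alpha|^2+\|w^\perp\|^2=\|\tilde z\|_1<\cosh2h'.$$

Thus $|\mathrm{Im}\,\alpha|<h'$, which gives $\mathrm{Re}\,G>0$.

*Lower bound.* For $\phi\in\Delta$, the number $|\alpha|$ is the angle between the real unit vectors $w(p)$ and $w(\phi)$, so $G(\phi)$ is real. By (10), this angle is at least $\angle(p,\phi)-O(T^{-1/2})$. If $\angle(p,\phi)\ge\ell$, then

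$$G(\phi)\ge\tfrac12e^{\pi|\alpha|/(2h')}\ge e^{\Lambda-O(1)}.$$

*Upper bound.* We have $4\sin^2(\alpha/2)=\sum_a(w_a-\bar w_a)^2$ and $|\sin(\alpha/2)|\ge|\mathrm{Re}\,\alpha|/\pi$. Together with (10), these give

$$|\mathrm{Re}\,\alpha|\le\frac\pi2\|w(z)-\bar w\|\le\frac\pi2\angle(p,q_z)+O(T^{-1/2}).$$

The claim follows from $|G|\le\exp(\pi|\mathrm{Re}\,\alpha|/(2h'))$.

## Appendix G: Proof of Lemma 7

Let $\hat q$ be the empirical distribution of $t$ independent draws from $q\in\Delta$. It takes at most $(t+1)^n$ values, each with probability at most $e^{-t\,\mathrm{KL}(\hat q\|q)}$ [21]. Jensen's inequality gives

$$\mathrm{KL}(\hat q\|q)\ge-2\log\cos\angle(\hat q,q)\ge\angle(\hat q,q)^2.$$

Therefore

$$\Pr\{\angle(\hat q,q)\ge y\}\le(t+1)^ne^{-ty^2}\qquad(y\ge0).\tag{11}$$

Set $y_0^2=(n+1)\log(t+1)/t$, and define

$$Q(z)=\sum_{|m|=t,\ \angle(m/t,\,p)\le y_0}\binom tmz^m.$$

By (11), $Q(p)\ge1-1/(t+1)$.

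Let $z\in\Omega_R$ and $y=\angle(p,q_z)$. The triangle inequality and (11) give

$$|Q(z)|\le R^tQ(q_z)\le R^t(t+1)^n\exp\big(-t\max\{y-y_0,0\}^2\big).$$

Multiplying by the bound of Lemma 6 and maximizing over $y$, we obtain

$$|Q(z)G(z)|\le c_1R^t(t+1)^n\exp\Big(c_1\sqrt T\,y_0+\frac{c_1^2T}{4t}\Big).$$

Here $R^t=O(1)$, and both terms in the exponent are $O(\log T)$. This proves the lemma.
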